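\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A sharp threshold for B tensor complementarity problems with a negative constant vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find a sharp threshold for uniqueness and tractability of the tensor complementarity problem with a B tensor of fixed order $m\ge3$ and a vector $q<0$. Scale the rows so that $q=(-1,\dots,-1)^\top$, and let $\kappa$ be the largest positive off-diagonal entry divided by the smallest row mean. If $\kappa\le1$, there is exactly one solution, and a point with residual at most $\eps$ can be found in time polynomial in the input size and $\log(1/\eps)$. If $\kappa<1$, a componentwise error bound holds whose constant depends only on $\kappa$. For every $\delta>0$, problems with $\kappa\le1+\delta$ can have exponentially many solutions, and finding a point with small residual is PPAD-complete (CLS-complete for symmetric tensors). An analogous threshold is obtained for strictly diagonally dominant tensors with positive diagonal. For unit diagonal and $q=(-1,\dots,-1)^\top$, it lies at dominance ratio $1/2$. We also prove a uniqueness principle that holds in both classes for every $q$: if the natural iteration of lower and upper bounds ever gives a strictly positive lower bound, then both bounds converge to the only solution.
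\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} B tensor, Tensor complementarity problem, Uniqueness, Upper and lower bounds, Polynomial time, PPAD-completeness.
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):}\hspace{2mm} 90C33, 15A69, 68Q17, 90C60, 47H10
\end{abstract}

\section{Introduction}

The tensor complementarity problem $TCP(\A,q)$, introduced by Song and Qi \cite{SQ2015}, replaces the matrix of a linear complementarity problem by a tensor of order $m$. Huang and Qi \cite{HQ} showed that it contains the Nash equilibrium problem, so good behaviour can be expected only for tensors with some structure. Many matrix classes have been carried over to tensors for this reason. For example, see Song and Yu \cite{SY} for strictly semi-positive tensors, Gowda, Luo, Qi and Xiu \cite{GLQX} for Z tensors, and Bai, Huang and Wang \cite{BHW} for P tensors and strong P tensors.

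B tensors and strictly diagonally dominant tensors are of special interest, because membership is tested by simple inequalities in each row. The B matrices of Pe\~na \cite{Pena} are P matrices. Their complementarity problems therefore have exactly one solution for every $q$, and Garc\'ia-Esnaola and Pe\~na \cite{GP} gave explicit error bounds for them. A symmetric B tensor of even order is positive definite \cite{QS}, but a general B tensor need not be a P tensor \cite{YY}. Song and Mei \cite{SM} proved that B tensors are strictly semi-positive, so that the solution set is nonempty and bounded. They also bounded the norm of a nonzero solution from below in terms of $q$ and the diagonal entries. Their work leaves open when the solution is unique, when it is stable, and when it can be computed efficiently.

Several partial answers are known for other classes. Uniqueness holds for strong P tensors and can fail for P tensors \cite{BHW}. Ding and Wei \cite{DW} proved that a nonsingular M tensor equation with positive right-hand side has a unique positive solution, and Wang, Che and Wei \cite{WCW} studied positive solutions of H$^+$ tensor equations. For general polynomial data, Pham and Nguyen \cite{PN} gave H\"older error bounds whose exponents decay exponentially with the dimension.

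In this paper, we show that for fixed $m\ge3$ and $q<0$, uniqueness and tractability are lost at the same explicit point. Scale the rows so that every $q_i$ equals $-1$. In a B tensor, each off-diagonal entry is smaller than the mean of \emph{its own} row. What matters for the complementarity problem is whether it is at most the mean of \emph{every} row. Let $\kappa$ be the largest positive off-diagonal entry (zero if there is none) divided by the smallest row mean.
\begin{itemize}
\item If $\kappa\le1$, the solution is unique, and a point with residual at most $\eps$ is computable in polynomial time. If $\kappa<1$, we also approximate the solution itself in polynomial time, and give an error bound independent of the dimension (Theorems \ref{thm:below} and \ref{thm:critical}).
\item For every $\delta>0$, problems with $\kappa\le1+\delta$ can have exponentially many solutions. Finding a point with small residual is PPAD-complete for them, and CLS-complete for symmetric tensors. This holds even for nonnegative tensors arbitrarily close to the identity (Theorem \ref{thm:above}).
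\end{itemize}
With a corresponding parameter, these statements also hold for strictly diagonally dominant tensors with positive diagonal, except that uniqueness may fail at $\kappa=1$. Sharpness is meant in the worst case: a particular problem with $\kappa>1$ may still be easy. We know of no earlier PPAD-hardness result for either class. Uniqueness and computational thresholds coincide in a similar way for the hard-core model, by the work of Weitz \cite{Weitz} and Sly \cite{Sly}.

In section 3, we prove that a positive box which is mapped strictly into itself by termwise interval evaluation contains exactly one solution of the tensor equation. Unlike the Krawczyk test (see \cite{BRT}), this requires no condition on derivatives. We deduce that positive lower bounds, obtained by the usual two-sided iteration, force uniqueness. In section 4, we treat $\kappa\le1$. The contractions that arise may have factors exponentially close to one. The recent general algorithms for monotone maps \cite{CGLY} and $\ell_\infty$ contractions \cite{SF} take quasipolynomial time, and we use analyticity to obtain polynomial time. In section 5, we prove hardness above the threshold, and locate the critical dominance ratio $1/2$.

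\section{Preliminaries and basic facts}

Throughout, $m\ge3$ is fixed and $d=m-1$. Let $T_{m,n}$ be the set of real tensors $\A=(a_{i_1\cdots i_m})$ with indices in $[n]=\{1,\dots,n\}$. We write $a_i=a_{ii\cdots i}$ and
$$(\A x^{d})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
Vector inequalities, minima, absolute values, positive parts $x_+$ and powers $x^{[t]}$ are taken componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the maximum norm or its operator norm. The problem $TCP(\A,q)$ asks for $x$ with
$$x\ge0,\qquad \A x^d+q\ge0,\qquad x^\top(\A x^d+q)=0.$$
An \emph{$\eps$-solution} is a vector $x\ge0$ with $\|\min\{x,\A x^d+q\}\|\le\eps$. In statements about computation, all data, including $\eps$, are rational and written in binary. Thus polynomial time includes polynomial dependence on $\log(1/\eps)$.

Let $\mathcal D$ be the diagonal part of $\A$. Let $\E\ge0$ consist of its positive off-diagonal entries, and $\N\ge0$ of the absolute values of its negative off-diagonal entries. Then
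$$\A=\M+\E,\qquad \M=\mathcal D-\N.$$
Let $\beta_i$ be the maximum of zero and the off-diagonal entries $a_{ii_2\cdots i_m}$ of row $i$. The two classes studied here can be defined in the same form.

\begin{definition}\label{def:class}
Let $\A\in T_{m,n}$.
\begin{itemize}
\item[(i)] $\A$ is a \emph{B tensor} \cite{SQ2015} if $\pi<\alpha$, where $\alpha=\A e^d$ and $\pi_i=n^d\beta_i$.
\item[(ii)] $\A$ is an \emph{SDD tensor} (strictly diagonally dominant with positive diagonal) if $\pi<\alpha$, where $\alpha=\M e^d$ and $\pi=\E e^d$.
\end{itemize}
In either case, for $q<0$ we put
$$\kappa=\kappa(\A,q)=\max_{i\in[n]}\frac{\pi_i}{|q_i|}\cdot\max_{j\in[n]}\frac{|q_j|}{\alpha_j}.$$
We write $\kappa_B$ or $\kappa_D$ when the two cases must be distinguished.
\end{definition}

Neither $\kappa$ nor the solution set changes when a row of $\A$ and the corresponding $q_i$ are multiplied by a positive number. Every SDD tensor satisfies
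\begin{equation}\label{eq:M}
\M e^d>0,
\end{equation}
and so does every B tensor (Song and Qi \cite{SQ2015}; see \cite[Lemma 2.1(iii)]{SM}). The next lemma is the standard largest-coordinate argument.

\begin{lemma}\label{lem:comp}
Let $\Z$ have nonpositive off-diagonal entries, and let $x\ge0$, $y>0$.
\begin{itemize}
\item[(i)] If $t=x_i/y_i=\max_jx_j/y_j$, then $(\Z x^d)_i\ge t^d(\Z y^d)_i$.
\item[(ii)] If $\Z y^d>0$ and $\Z x^d\le\lambda\Z y^d$, then $x^{[d]}\le\lambda y^{[d]}$.
\item[(iii)] If $\A$ satisfies \eqref{eq:M} and $x$ solves $TCP(\A,q)$, then
$$\|x\|^d\le\max_i\,(-q_i)_+/(\M e^d)_i.$$
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) holds because $x\le ty$ with equality in coordinate $i$, and (ii) follows from it. For (iii), let $x_i=\|x\|>0$. Then $-q_i=(\A x^d)_i\ge(\M x^d)_i\ge\|x\|^d(\M e^d)_i$.
\end{proof}

\begin{lemma}\label{lem:EH} \emph{(Earle and Hamilton \cite{EH})}
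Let $\Omega\subset\mathbb C^n$ be a product of open discs, and let $\Psi$ map $\Omega$ holomorphically into a compact subset of $\Omega$. Then $\Psi$ has exactly one fixed point, and the iterates from any point of $\Omega$ converge to it.
\end{lemma}

If $\Omega$ has real points and $\Psi$ maps them to real points, the fixed point is therefore real. If $\Psi$ depends holomorphically on a parameter, then so does the fixed point, by Vitali's theorem.

For the classes PPAD and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ we refer to \cite{FGHS}. In a $\sigma$-Nash equilibrium, no player can gain more than $\sigma$ by deviating.

\begin{lemma}\label{lem:known}
The following results are known.
\begin{itemize}
\item[(i)] \emph{(Chen, Deng and Teng \cite{CDT})} Finding a $(1/h)$-Nash equilibrium of an $h\times h$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard.
\item[(ii)] \emph{(Ghosh and Hollender \cite[Theorem 1]{GH}, building on \cite{FGHS2})} Given $\sigma>0$ and a symmetric matrix $P$ with entries in $[0,1]$, finding a symmetric $\sigma$-Nash equilibrium of the game $(P,P)$ is CLS-hard.
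\item[(iii)] \emph{(Deligkas, Fearnley, Hollender and Melissourgos \cite[Theorem 2.1]{DFHM})} The following problem, Pure-Circuit, is PPAD-hard. Each node of a finite set is an output of exactly one NOR or PURIFY gate, and must be assigned a value in $\{0,1,\bot\}$. A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.
\item[(iv)] \emph{(\cite{EY,FGHS})} Let $\Pi$ be the projection onto $[0,R]^n$. Given $R,\eps>0$ and a polynomial map $F$ of fixed degree, finding $x\in[0,R]^n$ with $\|x-\Pi(x-F(x))\|\le\eps$ is in PPAD. It is in CLS if $F$ is a gradient.
\end{itemize}
\end{lemma}

\section{Positive lower bounds force uniqueness}

For $0<L<U$, let $\Delta(L,U)\subset\mathbb C$ be the open disc with the real interval $(L,U)$ as a diameter. All roots are principal roots.

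\begin{lemma}\label{lem:disc}
If $y_k\in\Delta(L_k,U_k)$ for $k=1,\dots,d$, then
$$\prod_{k=1}^dy_k^{1/d}\in\Delta\Big(\prod_{k=1}^dL_k^{1/d},\ \prod_{k=1}^dU_k^{1/d}\Big).$$
\end{lemma}
\begin{proof}
Write a point of the right half-plane as $y=\sqrt{LU}\exp(s+\mathrm i\theta)$ with $|\theta|<\pi/2$, and put $r=\frac12\log(U/L)$. Then $y\in\Delta(L,U)$ means $|y|^2-(L+U)\operatorname{Re}y+LU<0$. This is $\cosh s<\cosh r\cos\theta$, or
$$\varphi(s,\theta):=\operatorname{arcosh}\frac{\cosh s}{\cos\theta}<r.$$
Taking geometric means of $y$, $L$ and $U$ takes arithmetic means of $s$, $\theta$ and $r$. So it suffices to show that $\varphi$ is convex on the strip $|\theta|<\pi/2$.

Put $C=\cosh s/\cos\theta$, $g=(\tanh s,\tan\theta)^\top$ and $\Lambda=\operatorname{diag}(1/\cosh^2s,\,1/\cos^2\theta)$. Then $\nabla C=Cg$ and $\nabla^2C=C(\Lambda+gg^\top)$. Away from the origin $C>1$, and differentiating $\cosh\varphi=C$ twice gives
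$$\sinh\varphi\;\nabla^2\varphi=C\Big(\Lambda-\frac{gg^\top}{C^2-1}\Big).$$
This matrix is positive semidefinite, because
$$g^\top\Lambda^{-1}g=\sinh^2s+\sin^2\theta\le\sinh^2s+\cosh^2s\,\tan^2\theta=C^2-1.$$
Hence $\varphi$ is convex on each segment that misses the origin, and by continuity on every segment.
\end{proof}

\begin{definition}
An \emph{enclosure} for $(\A,q)$ is a pair of vectors $0<l<u$ with
\begin{equation}\label{eq:encl}
\M l^d+\E u^d+q<0<\M u^d+\E l^d+q.
\end{equation}
\end{definition}

Brouwer's theorem gives a solution in such a box. The point of the next theorem is that uniqueness needs no further hypothesis.

\begin{theorem}\label{thm:encl}
Let $\A\in T_{m,n}$ and $q\in\R^n$, and let $(l,u)$ be an enclosure. Then $\A x^d+q=0$ has exactly one solution with $l\le x\le u$.
\end{theorem}
\begin{proof}
Subtracting the two sides of \eqref{eq:encl} gives $a_i(u_i^d-l_i^d)>0$, so $a_i>0$. On $\Omega=\prod_i\Delta(l_i^d,u_i^d)$ define the holomorphic map
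\begin{equation}\label{eq:Psi}
\Psi_i(y)=\frac{(\N x^d-\E x^d-q)_i}{a_i},\qquad x=y^{[1/d]}.
\end{equation}
By Lemma \ref{lem:disc}, each monomial $x_{i_2}\cdots x_{i_m}$ lies in $\Delta(l_{i_2}\cdots l_{i_m},u_{i_2}\cdots u_{i_m})$. A real linear combination of discs centred on the real axis is again such a disc, and its real diameter is the same combination of the real diameters. Therefore $\Psi_i(y)$ lies in the closed disc with diameter
\begin{equation}\label{eq:diam}
\Big[\frac{(\N l^d-\E u^d-q)_i}{a_i},\ \frac{(\N u^d-\E l^d-q)_i}{a_i}\Big].
\end{equation}
By \eqref{eq:encl}, this interval is contained in $(l_i^d,u_i^d)$. Lemma \ref{lem:EH} shows that $\Psi$ has a unique fixed point. It is real, and so gives a solution in $[l,u]$. Conversely, if $x\in[l,u]$ is a solution, then each $x_i^d$ lies in the interval \eqref{eq:diam}. Thus $x^{[d]}$ belongs to $\Omega$ and is that fixed point.
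\end{proof}

Now suppose that \eqref{eq:M} holds, and choose $R>0$ with $R^d\M e^d+q>0$. For $x,y\ge0$ put
$$\Phi_i(x,y)=\big((\N x^d-\E y^d-q)_i/a_i\big)_+^{1/d}.$$
This map is nondecreasing in $x$ and nonincreasing in $y$, and it sends $[0,R]^n\times[0,R]^n$ into $[0,R]^n$. The solutions of $TCP(\A,q)$ are the points with $x=\Phi(x,x)$. They exist by Brouwer's theorem, and lie in $[0,R]^n$ by Lemma \ref{lem:comp}(iii). Consider the classical iteration for mixed monotone maps (see \cite{GL}):
\begin{equation}\label{eq:iter}
l^{(0)}=0,\quad u^{(0)}=Re,\quad l^{(k+1)}=\Phi(l^{(k)},u^{(k)}),\quad u^{(k+1)}=\Phi(u^{(k)},l^{(k)}).
\end{equation}
Call $x,y\in[0,R]^n$ a \emph{fixed pair} if $x=\Phi(x,y)$ and $y=\Phi(y,x)$. By induction, the boxes $[l^{(k)},u^{(k)}]$ are nested and contain both members of every fixed pair. In particular, they contain all solutions.

\begin{theorem}\label{thm:collapse}
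Let $\A$ satisfy \eqref{eq:M}; for example, let it be a B tensor or an SDD tensor. Let $q\in\R^n$. Suppose that for some $k$, every index $i$ satisfies $l_i^{(k)}>0$ or $u_i^{(k)}=0$. Then $TCP(\A,q)$ has exactly one solution, and both sequences in \eqref{eq:iter} converge to it.
\end{theorem}
\begin{proof}
The limits $l\le u$ of the two sequences form a fixed pair. We must show that $l=u$.

First suppose that $l^{(k)}>0$. Run \eqref{eq:iter} again, using $q+\xi e$ in the lower updates and $q-\xi e$ in the upper updates. Take $\xi>0$ so small that $R^d\M e^d+q>\xi e$ and that the $k$th lower bound is still positive. The new boxes are nested and contain the old ones. Their limits satisfy $0<\bar l\le l\le u\le\bar u$ and
$$\M\bar l^{\,d}+\E\bar u^d+q=-\xi e,\qquad \M\bar u^d+\E\bar l^{\,d}+q=\xi e.$$
Subtraction gives $a_i(\bar u_i^d-\bar l_i^{\,d})\ge2\xi$, so $\bar l<\bar u$. It follows that $((\bar l,\bar l),(\bar u,\bar u))$ is an enclosure for the following tensor equation in $2n$ variables:
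$$\M x^d+\E y^d+q=0,\qquad \M y^d+\E x^d+q=0.$$
Both $(l,u)$ and $(u,l)$ solve it inside this enclosure. Theorem \ref{thm:encl} gives $l=u$.

In general, let $I=\{i:l_i^{(k)}>0\}$. Outside $I$, all lower bounds vanish, and so does $u$. We may assume that $I\ne\emptyset$. Run \eqref{eq:iter} for the principal subproblem on $I$, with the same $R$, and extend the iterates by zero. By induction, its boxes are contained in the original ones. Its $k$th lower bound is therefore positive on $I$, and by the first case its boxes shrink to a point. Since $l_I,u_I$ is a fixed pair of the subproblem, $l_I=u_I$.
\end{proof}

\section{Uniqueness and polynomial time below the threshold}

We first make Theorem \ref{thm:encl} effective. The following technical lemma combines two familiar devices, predictor--corrector continuation \cite{AG} and extrapolation inside a disc of analyticity, as in Barvinok's method \cite{Bar}. Let $\D$ be the open unit disc.

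\begin{lemma}\label{lem:cont}
Let $F:\D^n\to\D^n$ be holomorphic and real at real points, and let $\eta=2^{-b}$ for an integer $b\ge1$. Then the fixed point of $(1-\eta)F$ can be computed within $2^{-p}$ with a number of bit operations and of approximate evaluations of $F$ polynomial in $n,b,p$. The evaluations are made at real rational points of polynomial size, to polynomially many bits.
\end{lemma}
\begin{proof}
For $\lambda\in\D$, let $w(\lambda)$ be the fixed point of $\lambda F$. It is holomorphic in $\lambda$, real for real $\lambda$, and $\|w(\lambda)\|\le|\lambda|$. Let $0\le\lambda\le1-\eta$. Cauchy's estimate gives $\|w'(\lambda)\|\le1/\eta$.

Put $K(w)=I-\lambda F'(w)$ and $|h|_w=\max_i|h_i|/(1-|w_i|^2)$. The Schwarz--Pick lemma for the polydisc states that $|F'(w)h|_{F(w)}\le|h|_w$. At $w=w(\lambda)$ it yields $|\lambda F'(w)h|_w\le\lambda|h|_w$. Since $\|h\|\le|h|_w\le\|h\|/\eta$ there, the Neumann series gives
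\begin{equation}\label{eq:inv}
\|K(w(\lambda))^{-1}\|\le\eta^{-2}.
\end{equation}

\emph{Correction.} Let $r=\eta^4/256$. We show that from a rational $w_0$ within $r$ of $w(\lambda)$, with $\lambda$ rational, we can compute $w(\lambda)$ to any accuracy in polynomial time. By Cauchy's estimate, $F'$ has Lipschitz constant $16/\eta^2$ on $\|w\|\le1-\eta/2$. Hence $\|K(w)-K(w(\lambda))\|\le\eta^2/16$ on the ball of radius $r$ about $w(\lambda)$. Difference quotients give a rational matrix $J$ with $\|J-K(w_0)\|\le\eta^2/16$. Then $\|J^{-1}\|\le8/(7\eta^2)$ by \eqref{eq:inv}, and $\|J-K(w)\|\le3\eta^2/16$ on the ball. So the map
$$w\mapsto w-J^{-1}(w-\lambda F(w))$$
fixes $w(\lambda)$ and has Lipschitz constant at most $1/4$ on the ball. Iterate it, with evaluation and rounding error at most $\zeta/2$ in each step, where $\zeta\le r$. The iterates stay in the ball, and are within $\zeta$ of $w(\lambda)$ after $O(\log(1/\zeta))$ steps.

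\emph{Prediction.} Suppose that $\lambda<1-\eta$ and that $w(\lambda)$ is known within $r/2$. Put
$$\lambda'=\min\{1-\eta,\ \lambda+(1-\lambda)/4\}.$$
Choose an integer $N=O(b)$ with $\frac43\,3^{-N}\le r/8$. Let $h=\min\{\eta r/2,\lambda'-\lambda\}/N$ and $t_k=\lambda+kh$ for $0\le k<N$. Each $w(t_k)$ is within $r/2$ of $w(\lambda)$, so correction computes it to any accuracy. Let $P$ be the polynomial of degree less than $N$ that interpolates $w$ at these nodes. Hermite's formula is
$$w(\lambda')-P(\lambda')=\frac1{2\pi\mathrm i}\oint\frac{w(z)}{z-\lambda'}\prod_{k=0}^{N-1}\frac{\lambda'-t_k}{z-t_k}\,dz.$$
Using circles about $\lambda$ with radii tending to $1-\lambda$, we obtain $\|w(\lambda')-P(\lambda')\|\le\frac43\,3^{-N}\le r/8$. Each Lagrange basis polynomial has modulus at most $h^{-N}$ at $\lambda'$. Values at the nodes with accuracy $rh^N/(8N)$ thus give $P(\lambda')$ within $r/8$. After rounding to $O(b)$ bits, we know $w(\lambda')$ within $r/2$.

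Starting from $w(0)=0$, we reach $\lambda=1-\eta$ in $O(b)$ predictions. All the numbers $\lambda$, $h$ and $t_k$ have $O(b)$ bits, so all required accuracies have polynomially many bits. A final correction completes the computation.
\end{proof}

\begin{theorem}\label{thm:alg}
Given rational $\A$, $q$, an enclosure $(l,u)$ and $\eps>0$, the solution in Theorem \ref{thm:encl} can be computed within distance $\eps$ in polynomial time.
\end{theorem}
\begin{proof}
A rational affine change of each coordinate takes $\Omega$ to $\D^n$. By \eqref{eq:diam}, it takes $\Psi$ to a map $\widetilde\Psi$ bounded by $1-2\eta$, where $\eta=2^{-b}$ and $b$ is polynomial in the input size. Apply Lemma \ref{lem:cont} to $F=\widetilde\Psi/(1-\eta)$. Evaluating $F$, and recovering $x$ from $y$, require only arithmetic and $d$th roots of positive numbers.
\end{proof}

\begin{theorem}\label{thm:below}
Let $\A$ be a B tensor or an SDD tensor, let $q<0$, and suppose that the corresponding parameter satisfies $\kappa<1$. Put $\omega=(1-\kappa)/(1+\kappa)$. Then
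\begin{itemize}
\item[(i)] $TCP(\A,q)$ has exactly one solution $x$, and $x_i^{m-1}\ge(1-\kappa)|q_i|/a_i$ for every $i$;
\item[(ii)] for rational data, $x$ can be computed within any given distance in polynomial time;
\item[(iii)] if $0<\eps<\omega$ and $\tilde x\ge0$ satisfies $|\A\tilde x^{m-1}+q|\le\eps|q|$, then
$$\frac{\omega-\eps}{\omega+\eps}\le\Big(\frac{\tilde x_i}{x_i}\Big)^{m-1}\le\frac{\omega+\eps}{\omega-\eps}\qquad\mbox{for all }i\in[n].$$
\end{itemize}
\end{theorem}
\begin{proof}
Put $c=-q$ and $U=\max_jc_j/\alpha_j$, so that
\begin{equation}\label{eq:U}
c\le U\alpha,\qquad U\pi\le\kappa c.
\end{equation}
In (iii), put $\tilde c=\A\tilde x^d$. Then $\tilde c>0$, the vector $\tilde x$ solves $TCP(\A,-\tilde c)$, and $\kappa(\A,-\tilde c)\le\kappa(1+\eps)/(1-\eps)<1$. So (i), once proved, applies to $\tilde x$ as well.

\emph{SDD tensors.} By Lemma \ref{lem:comp}(iii), every solution has $\|x\|^d\le U$. The inequality $\A x^d\ge c$ then gives
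$$a_ix_i^d\ge c_i-U\pi_i\ge(1-\kappa)c_i>0.$$
Hence $\A x^d=c$. Choose $t>0$ with $\kappa t^d<U<t^d$, and then $s>0$ with $a_is^d<c_i-t^d\pi_i$ for all $i$. We have $s^d\alpha+t^d\pi<c<t^d\alpha$. Thus $(se,te)$ is an enclosure, and it contains every solution. For rational data, $s$ and $t$ of polynomial size are found by bisection. Theorems \ref{thm:encl} and \ref{thm:alg} give (i) and (ii).

For (iii), fix $\omega'\in(\eps,\omega)$ and now take $t^d=(1+\omega)U$. Since $\kappa(1+\omega)=1-\omega$, for small $s>0$ we have
$$s^d\alpha+t^d\pi<(1-\omega')c,\qquad (1+\omega')c<t^d\alpha.$$
Take $l=se$ and $u=te$, and replace $-q$ in \eqref{eq:Psi} by $c+z(\tilde c-c)/\eps$, where $z\in\mathbb C$ and $|z|<\omega'$. This moves $\Psi_i$ by at most $\omega'c_i/a_i$. By \eqref{eq:diam}, the new map still sends $\Omega$ into a compact subset. Its fixed point $y(z)$ is holomorphic in $z$, with $y(0)=x^{[d]}$ and $y(\eps)=\tilde x^{[d]}$. Apply Harnack's inequality to the positive harmonic function $\operatorname{Re}y_i(z)$, and let $\omega'\to\omega$. This proves (iii).

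\emph{B tensors.} Let $\Z$ be obtained by subtracting $\beta_i$ from every entry in row $i$, as in the usual splitting of a B matrix \cite{Pena,GP}. Its off-diagonal entries are nonpositive, $\Z e^d=\alpha-\pi>0$, and
$$\A x^d=\Z x^d+\tau(x)\pi,\qquad \tau(x)=(e^\top x/n)^d.$$
Let $x$ be a solution. It is nonzero because $q<0$. At a largest coordinate $i$, Lemma \ref{lem:comp}(i) gives
\begin{equation}\label{eq:tau}
U\alpha_i\ge c_i=(\A x^d)_i\ge(\alpha_i-\pi_i)\|x\|^d+\pi_i\tau(x)\ge\alpha_i\tau(x).
\end{equation}
So $\tau(x)\le U$. For every $j$ it follows that
$$a_jx_j^d\ge(\Z x^d)_j\ge c_j-U\pi_j\ge(1-\kappa)c_j>0.$$
Hence $x>0$ and $\Z x^d=c-\tau(x)\pi$.

The tensor $\Z$ is an SDD tensor with $\kappa_D=0$. By the first case, for $t\in[0,U]$ the equation $\Z X^d=c-t\pi$ has a unique positive solution $X(t)$, which can be approximated in polynomial time. The solutions of $TCP(\A,q)$ correspond to the zeros in $[0,U]$ of
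$$g(t)=t-\tau(X(t)).$$
Put $H=1/((1-\kappa)U)$. By \eqref{eq:U}, $\pi\le H(c-t'\pi)$ for $t'\in[0,U]$. Lemma \ref{lem:comp}(ii) now shows that $X$ is nonincreasing and
\begin{equation}\label{eq:lip}
X(t)\le(1+H|t-t'|)X(t'),\qquad \|X(t)\|^d\le\max_i\frac{c_i}{\alpha_i-\pi_i}.
\end{equation}
Thus $g$ is continuous and $g(t)-g(t')\ge t-t'$ for $t\ge t'$. Clearly $g(0)<0$. Also $g(U)\ge0$, because $c-U\pi\le U\Z e^d$. So $g$ has exactly one zero $t^*$, which proves (i).

An approximation of $g(t)$ within $h$ either determines its sign or shows that $|t-t^*|\le2h$. Bisection therefore approximates $t^*$ in polynomial time. Together with \eqref{eq:lip}, this proves (ii).

For (iii), suppose that $\tau(\tilde x)>(1+\eps)\tau(x)$. Then $\Z\tilde x^d\le(1+\eps)\Z x^d$, and Lemma \ref{lem:comp}(ii) gives $\tau(\tilde x)\le(1+\eps)\tau(x)$, a contradiction. In the same way, $\tau(\tilde x)\ge(1-\eps)\tau(x)$. Consequently,
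$$|\Z\tilde x^d-\Z x^d|\le\eps(c+\tau(x)\pi)\le\eps(1+\kappa)c\le\frac\eps\omega\,\Z x^d.$$
Lemma \ref{lem:comp}(ii) gives $1-\eps/\omega\le(\tilde x_i/x_i)^d\le1+\eps/\omega$, which implies (iii).
\end{proof}

\begin{theorem}\label{thm:critical}
Let $q<0$.
\begin{itemize}
\item[(i)] If $\A$ is a B tensor with $\kappa_B\le1$, then $TCP(\A,q)$ has exactly one solution.
\item[(ii)] If $\A$ is a B tensor with $\kappa_B\le1$ or an SDD tensor with $\kappa_D\le1$, then an $\eps$-solution can be found in polynomial time.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The chain \eqref{eq:tau} still holds for every solution $x$. If $\tau(x)<U$, then $\Z x^d\ge c-\tau(x)\pi>0$. If $\tau(x)=U$, then \eqref{eq:tau} forces $\|x\|^d=\tau(x)$, so $x=U^{1/d}e$. In both cases $x>0$ and $\Z x^d=c-\tau(x)\pi>0$. Let $x,x'$ be solutions with $\tau(x)\le\tau(x')$. Lemma \ref{lem:comp}(ii) gives $x'\le x$, and hence $x'=x$.

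(ii) Add $\xi>0$ to every diagonal entry. This increases $\alpha$ by $\xi e$ and leaves $\pi$ unchanged, so the new parameter is less than one. The new solution satisfies $\A x^d+q=-\xi x^{[d]}$. Lemma \ref{lem:comp}(iii) bounds $\|x\|^d$ by a number of polynomial size independent of $\xi$. Choose $\xi$ so that the residual is at most $\eps/2$, and approximate $x$ closely enough by Theorem \ref{thm:below}(ii).
\end{proof}

\begin{example}
Uniqueness can fail when $\kappa_D=1$. Let
$$\A x^d=\big(x_1^d,\ x_2^d-\tfrac14x_1x_2^{d-1}+\tfrac14x_1^d\big)^\top,\qquad q=-(1,\tfrac14)^\top,$$
with one entry for each monomial. Then $\alpha=(1,\frac34)^\top$, $\pi=(0,\frac14)^\top$ and $\kappa_D=1$. Both $(1,0)^\top$ and $(1,\frac14)^\top$ are solutions.
\end{example}

\section{Hardness above the threshold}

\begin{lemma}\label{lem:member}
For tensors satisfying \eqref{eq:M}, finding an $\eps$-solution is in PPAD. For symmetric tensors satisfying \eqref{eq:M}, it is in CLS.
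\end{lemma}
\begin{proof}
Let $F(x)=\A x^d+q$, which is a gradient if $\A$ is symmetric. Choose $R\ge1$ of polynomial size with $R^d\M e^d+q\ge e$, and put $\eps'=\min\{\eps,1,1/(dR^{d-1}\max_ia_i)\}$. We have
$$x-\Pi(x-F(x))=\max\{x-Re,\ \min\{x,F(x)\}\}.$$
Suppose that $x\in[0,R]^n$ and that this vector has norm at most $\eps'$. Then $\min\{x_i,F_i(x)\}\le\eps'$. If $F_i(x)<-\eps'$, then $x_i\ge R-\eps'$, and so
$$F_i(x)\ge R^d(\M e^d)_i+q_i-a_idR^{d-1}\eps'\ge0,$$
a contradiction. Thus $x$ is an $\eps$-solution, and Lemma \ref{lem:known}(iv) applies.
\end{proof}

The construction below has many coordinates close to $1$ and $k$ small coordinates. In the rows of the small coordinates, the large ones cancel almost all of $q_i$. Since $m\ge3$, the diagonal term is then negligible beside the terms that are linear in the small coordinates. Those terms can encode any symmetric game.

Let $G$ be a $k\times k$ matrix with entries in $[\frac12,1]$, and let $\delta,\sigma\in(0,1]$. Put
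$$\nu=\Big\lceil\frac{2dk}\delta\Big\rceil,\quad n=k+\nu,\quad \mu=\frac\delta{16},\quad \gamma=\frac{d\mu}\nu,\quad \eta=\frac{\gamma\sigma}{20},\quad \eps=\frac{\gamma\eta\sigma}{40}.$$
Note that $k\gamma\le1/32$. Define $\A\in T_{m,n}$ as follows.
\begin{itemize}
\item Every diagonal entry is $1$.
\item An entry with exactly one of its $m$ indices in $[k]$ is $\mu/\nu^d$.
\item An entry with exactly two of its $m$ indices in $[k]$, first $i$ and then $j$ (possibly equal), is $\mu G_{ij}/\nu^d$.
\item All other entries are $0$.
\end{itemize}
These rules do not conflict, since $m\ge3$. If $G$ is symmetric, so is $\A$. Set $q_i=-\mu-\gamma\eta$ for $i\le k$, and $q_i=-1$ for $i>k$.

\begin{lemma}\label{lem:embed}
The tensor $\A$ is both a B tensor and an SDD tensor. Its off-diagonal row sums are at most $\delta$, and $\kappa_B,\kappa_D\le1+\delta$. Let $x=(v,z)\in\R^k\times\R^\nu$ be an $\eps$-solution, and put $V=e^\top v$. Then $\eta/4<V\le5\eta$, and the probability vector $p=v/V$ satisfies
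\begin{equation}\label{eq:nash}
p^\top Gp\le(Gp)_j+\sigma\qquad\mbox{for all }j\in[k].
\end{equation}
\end{lemma}
\begin{proof}
In both cases of Definition \ref{def:class}, we have $\alpha_i\ge1$ and
$$\pi_i\le\mu(1+k/\nu)^d\le\mu\exp(\delta/2)\le\mu(1+\delta)\le\delta/8.$$
Since $\mu\le|q_i|\le1$, the assertions about $\A$ and $\kappa$ follow.

Put $s=e^\top z/\nu$ and $w=\A x^d+q$. For $i\in[k]$ and $j\in[\nu]$,
\begin{align}
w_i&=v_i^d+\gamma s^{d-1}(Gv)_i-b,\qquad b:=\gamma\eta+\mu(1-s^d),\label{eq:small}\\
w_{k+j}&=z_j^d+\gamma s^{d-1}V+\frac{(d-1)\gamma}{2\nu}s^{d-2}v^\top Gv-1.\label{eq:large}
\end{align}
We know that $w\ge-\eps e$, and that $w_i\le\eps$ whenever $x_i>\eps$. As $\A$ is nonnegative, each coordinate satisfies $x_i\le\eps$ or $x_i^d\le|q_i|+\eps$. Hence $V\le k$ and $s^d\le1+\eps$. The two middle terms of \eqref{eq:large} then add up to at most $\frac54(1+\eps)\gamma V\le2\gamma V$. So every $z_j^d$, and hence $s^d$, is at least $1-\eps-2\gamma V\ge3/4$. We obtain
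\begin{equation}\label{eq:sb}
\tfrac34\le s^{d-1}\le2,\qquad \gamma\eta-\eps\le b\le\gamma\eta+\eps+\gamma V/8.
\end{equation}

If $V\le\eta/4$, then \eqref{eq:small} gives $w_i\le\eta^2/16+\gamma\eta/2-\gamma\eta+\eps<-\eps$, which is impossible. So $V>\eta/4>k\eps$, and some $v_i$ exceeds $\eps$. For that index, $(Gv)_i\ge V/2$ and \eqref{eq:sb} give
$$\eps\ge w_i\ge\tfrac38\gamma V-\gamma\eta-\eps-\tfrac18\gamma V.$$
Therefore $V\le4\eta+8\eps/\gamma\le5\eta$.

Finally, let $v_i>\eps$ and $j\in[k]$. From $w_i-w_j\le2\eps$ and $v_j^d\le V^2$, we get
$$(Gp)_i-(Gp)_j\le\frac43\Big(\frac{2\eps}{\gamma V}+\frac V\gamma\Big)\le\frac43\Big(\frac\sigma5+\frac\sigma4\Big)=\frac{3\sigma}5.$$
The indices with $v_i\le\eps$ have total $p$-weight at most $4k\eps/\eta\le\sigma/10$, and $(Gp)_i-(Gp)_j\le1$ for them. Averaging over $i$ with weights $p_i$ proves \eqref{eq:nash}.
\end{proof}

\begin{theorem}\label{thm:above}
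Fix $m\ge3$ and a rational $\delta\in(0,1]$. Consider the problems $TCP(\A,q)$ with $q<0$ and $\kappa\le1+\delta$, either for B tensors or for SDD tensors. Then
\begin{itemize}
\item[(i)] finding an $\eps$-solution is PPAD-complete, even when $1/\eps$ is bounded by a polynomial in $n$;
\item[(ii)] for symmetric tensors, with $\eps$ given in binary, finding an $\eps$-solution is CLS-complete;
\item[(iii)] for infinitely many $n$, there is such a problem with a symmetric tensor and at least $2^{\delta n/(2m)}-1$ solutions.
\end{itemize}
All three statements remain true for nonnegative tensors that belong to both classes and have unit diagonal and off-diagonal row sums at most $\delta$.
\end{theorem}
\begin{proof}
Membership follows from Lemma \ref{lem:member}. Since $m$ is fixed, the construction above takes polynomial time.

(i) Let $(P,Q)$ be an $h\times h$ game with payoffs in $[0,1]$. We use von Neumann's symmetrization \cite{BN}. Take $k=h^2$, $\sigma=1/(4h)$ and
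$$G_{(i,j),(i',j')}=1-(P_{ij'}+Q_{i'j})/4.$$
Then $1/\eps$ is polynomial in $n$. An $\eps$-solution gives a distribution $p$ on pairs that satisfies \eqref{eq:nash}. If $f$ and $g$ are its two marginals, then \eqref{eq:nash} reads
$$\big((Pg)_i-f^\top Pg\big)+\big((Q^\top f)_j-f^\top Qg\big)\le4\sigma\qquad\mbox{for all }i,j.$$
For best responses $i$ and $j$, both terms are nonnegative. So $(f,g)$ is a $(1/h)$-Nash equilibrium, and Lemma \ref{lem:known}(i) applies.

(ii) Given a symmetric $P$ with entries in $[0,1]$, take $G=ee^\top-P/2$. Then $\A$ is symmetric, and \eqref{eq:nash} says that $(p,p)$ is a $2\sigma$-Nash equilibrium of $(P,P)$. Lemma \ref{lem:known}(ii) applies.

(iii) Let $G$ have diagonal entries $1/2$ and all other entries $1$, and take $\sigma=1$. Fix a nonempty $I\subseteq[k]$, and consider the principal subproblem on $I\cup\{k+1,\dots,n\}$. Its map $x\mapsto\Phi(x,x)$ preserves the convex set of points in the cube whose coordinates in $I$ are all equal. By Brouwer's theorem, it has a solution with $v_i=t$ for all $i\in I$.

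The estimates for $s$ and $V$ in Lemma \ref{lem:embed} used only that the number of small coordinates is between $1$ and $k$. So they hold for the subproblem, and give $s^{d-1}\ge3/4$ and $0<t\le5\eta=\gamma/4$. Extend the solution by zero. For $j\in[k]\setminus I$ and $i\in I$, we have $w_i=0$ and
$$w_j=w_j-w_i=\tfrac12\gamma s^{d-1}t-t^d\ge t\big(\tfrac38\gamma-t\big)>0.$$
This is a solution of the full problem whose support meets $[k]$ exactly in $I$. There are $2^k-1$ choices of $I$, and $n\le2mk/\delta$.
\end{proof}

These tensors are strictly copositive. For even $m$ they are also P tensors, since $x_i(\A x^d)_i>0$ at a coordinate of largest modulus of any $x\ne0$. So the hardness statements apply to those classes too.

Our last theorem expresses the threshold through the usual dominance ratio, and shows hardness at an accuracy independent of $n$. Let $\mathcal S_\rho$ be the class of tensors with unit diagonal in which the absolute values of the off-diagonal entries of each row add up to at most $\rho$. For matrices, every $\rho<1$ gives a P matrix.

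\begin{theorem}\label{thm:half}
Fix $m\ge3$ and a rational $\rho\in(0,1)$, and consider $TCP(\A,-e)$ for $\A\in\mathcal S_\rho$.
\begin{itemize}
\item[(i)] If $\rho\le1/2$, an $\eps$-solution can be found in polynomial time. If $\rho<1/2$, the solution is unique.
\item[(ii)] If $\rho>1/2$, finding a $10^{-9}(\rho-\frac12)^2$-solution is PPAD-complete.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Here $\kappa_D\le\rho/(1-\rho)$, so Theorems \ref{thm:below} and \ref{thm:critical} apply.

(ii) Membership follows from Lemma \ref{lem:member}. Take an instance of Pure-Circuit, and give each node $i$ an affine function $h_i(X)=b_i+\sum_jg_{ij}X_j$. For the output of a NOR gate with inputs $j,j'$, use $X_j+X_{j'}-\frac12$. For the two outputs of a PURIFY gate with input $j$, use $\frac13-X_j$ and $\frac23-X_j$. Put
$$\gamma=(\rho-\tfrac12)/11,\qquad \eta=\gamma/2000,\qquad \eps=\eta^2\ge10^{-9}(\rho-\tfrac12)^2.$$
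We use variables $z_1,z_2$ and two variables $v_i,y_i$ for each node. The corresponding components of $\A x^d-e$ are
\begin{align*}
&z_1^d-\tfrac12z_2^d-1,\qquad z_2^d-\tfrac12z_1^d-1,\\
&v_i^d+\gamma z_1^{d-1}(v_i+10y_i)+\tfrac12(1-\gamma\eta)z_1^d-1,\\
&y_i^d+\gamma z_1^{d-1}\Big(y_i-\sum_jg_{ij}v_j\Big)+\tfrac12(1-\gamma\eta b_i)z_1^d-1,
\end{align*}
with one tensor entry for each monomial. The absolute off-diagonal row sums are at most $\frac12+11\gamma=\rho$.

Consider an $\eps$-solution. The first two rows force $z_1,z_2>\eps$, so both rows have modulus at most $\eps$. Hence $|z_1^d-2|\le2\eps$ and $1\le z_1^{d-1}\le3$. Put $X_i=z_1^{d-1}v_i/\eta$ and $Y_i=z_1^{d-1}y_i/\eta$. After division by $\gamma\eta$, the last two rows differ by at most $2\eps/(\gamma\eta)=0.001$ from
$$\frac{v_i^d}{\gamma\eta}+X_i-(1-10Y_i)\qquad\mbox{and}\qquad\frac{y_i^d}{\gamma\eta}+Y_i-h_i(X).$$
Each divided row is at least $-0.0005$. It is at most $0.0005$ unless its variable is at most $\eps$, in which case the rescaled variable is at most $3\eta<0.01$. This gives first $X_i\le2$ and then $Y_i\le4$. So $v_i,y_i\le4\eta$, and the two terms with $d$th powers are at most $16\eta/\gamma=0.008$. Using $\min\{X,X-t\}=X-t_+$, we conclude that
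$$|X_i-(1-10Y_i)_+|\le0.01,\qquad |Y_i-h_i(X)_+|\le0.01.$$
Thus $h_i(X)\le0$ implies $X_i\ge0.89$, and $h_i(X)\ge1/9$ implies $X_i\le0.01$.

Assign to node $i$ the value $0$ if $X_i\le1/8$, the value $1$ if $X_i\ge7/8$, and $\bot$ otherwise. At a NOR gate, two inputs $0$ give $h_i\le-1/4$, and an input $1$ gives $h_i\ge3/8$. At a PURIFY gate, input $0$ makes both functions at least $5/24$, and input $1$ makes both negative. For any input $j$, the first output is $1$ if $X_j\ge1/2$, and the second is $0$ if $X_j\le1/2$. All gates are satisfied, and Lemma \ref{lem:known}(iii) completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} E. L. Allgower, K. Georg, Numerical Continuation Methods: An Introduction, Springer, 1990.
\bibitem{BHW} X.-L. Bai, Z.-H. Huang, Y. Wang, Global uniqueness and solvability for tensor complementarity problems, J. Optim. Theory Appl. 170 (2016) 72--84.
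\bibitem{Bar} A. Barvinok, Combinatorics and Complexity of Partition Functions, Springer, 2016.
\bibitem{BRT} P. Breiding, K. Rose, S. Timme, Certifying zeros of polynomial systems using interval arithmetic, arXiv:2011.05000.
\bibitem{BN} G. W. Brown, J. von Neumann, Solutions of games by differential equations, in: Contributions to the Theory of Games I, Princeton University Press, 1950, 73--79.
\bibitem{CDT} X. Chen, X. Deng, S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, J. ACM 56(3) (2009), Article 14.
\bibitem{CGLY} X. Chen, R. Gao, Y. Li, M. Yannakakis, Tarski fixed points in quasipolynomial time, arXiv:2612.38252.
\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos, Pure-Circuit: strong inapproximability for PPAD, FOCS 2022; arXiv:2209.15149.
\bibitem{DW} W. Ding, Y. Wei, Solving multi-linear systems with M-tensors, J. Sci. Comput. 68 (2016) 689--715.
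\bibitem{EH} C. J. Earle, R. S. Hamilton, A fixed point theorem for holomorphic mappings, Proc. Sympos. Pure Math. 16, Amer. Math. Soc., 1970, 61--65.
\bibitem{EY} K. Etessami, M. Yannakakis, On the complexity of Nash equilibria and other fixed points, SIAM J. Comput. 39 (2010) 2531--2597.
\bibitem{FGHS} J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, The complexity of gradient descent: $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, J. ACM 70(1) (2022), Article 7.
\bibitem{FGHS2} J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, The complexity of computing KKT solutions of quadratic programs, STOC 2024; arXiv:2311.13738.
\bibitem{GP} M. Garc\'ia-Esnaola, J. M. Pe\~na, Error bounds for linear complementarity problems for B-matrices, Appl. Math. Lett. 22 (2009) 1071--1075.
\bibitem{GH} A. Ghosh, A. Hollender, The complexity of symmetric bimatrix games with common payoffs, arXiv:2410.08031.
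\bibitem{GLQX} M. S. Gowda, Z. Luo, L. Qi, N. Xiu, Z-tensors and complementarity problems, arXiv:1510.07933.
\bibitem{GL} D. Guo, V. Lakshmikantham, Coupled fixed points of nonlinear operators with applications, Nonlinear Anal. 11 (1987) 623--632.
\bibitem{HQ} Z.-H. Huang, L. Qi, Formulating an $n$-person noncooperative game as a tensor complementarity problem, Comput. Optim. Appl. 66 (2017) 557--576.
\bibitem{Pena} J. M. Pe\~na, A class of P-matrices with applications to the localization of the eigenvalues of a real matrix, SIAM J. Matrix Anal. Appl. 22 (2001) 1027--1037.
\bibitem{PN} T.-S. Pham, C. H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332.
\bibitem{QS} L. Qi, Y. Song, An even order symmetric B tensor is positive definite, Linear Algebra Appl. 457 (2014) 303--312.
\bibitem{Sly} A. Sly, Computational transition at the uniqueness threshold, FOCS 2010, 287--296.
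\bibitem{SF} A. Soleymani, G. Farina, A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122.
\bibitem{SM} Y. Song, W. Mei, B tensors and tensor complementarity problems, arXiv:1707.01173.
\bibitem{SQ2015} Y. Song, L. Qi, Properties of some classes of structured tensors, J. Optim. Theory Appl. 165 (2015) 854--873.
\bibitem{SY} Y. Song, G. Yu, Properties of solution set of tensor complementarity problem, J. Optim. Theory Appl. 170 (2016) 85--96.
\bibitem{WCW} X. Wang, M. Che, Y. Wei, Existence and uniqueness of positive solution for H$^+$-tensor equations, Appl. Math. Lett. 98 (2019) 191--198.
\bibitem{Weitz} D. Weitz, Counting independent sets up to the tree threshold, STOC 2006, 140--149.
\bibitem{YY} P. Yuan, L. You, Some remarks on P, P$_0$, B and B$_0$ tensors, Linear Algebra Appl. 459 (2014) 511--521.
\end{thebibliography}

\end{document}
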